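\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\title{Imitating Nearby Tasks can be Exactly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized outcome-conditioned behavioral cloning learns each task partly from experience collected for other tasks, without importance weights. Its published guarantee says that sharing experience up to a likelihood ratio of $1\pm\epsilon$ costs at most $2\gamma\epsilon/(1-\gamma)^2$ in the limit. We show that this statement is false for the filter as published, because its proof needs the ratio bound on every trajectory of a shared policy. When the filter does enforce that bound, we prove that there is no limiting error at all. For every $\epsilon\le 1/12$ and every discount factor, no iteration lowers the value of any state for any task, and the error after $n$ iterations is $O(\log n/n)$, with explicit constants. The range of $\epsilon$ is optimal up to a factor of $12$. For problems with a bounded horizon, the exact threshold is $\epsilon=1$.
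\end{abstract}

\section{Introduction}

Outcome-conditioned behavioral cloning (OCBC) trains a multi-task policy by treating each trajectory as a demonstration of whichever outcome it happened to reach~\citep{ghosh}. It needs only supervised learning, and it lets every task use the experience of the others. It can also fail to maximize rewards~\citep{paster,eysenbach}, and the known guarantees for iterating it require nearly deterministic dynamics~\citep{strupl25}.

Eysenbach et al.~\citep{eysenbach} proposed a repair, \emph{normalized OCBC}, which reweights the current policy by a ratio of two cloned policies and shares experience only when a likelihood ratio is within $\epsilon$ of one. Their Lemma~4.1 states that, with values scaled to $[0,1]$, the return $J_k$ of each task after $k$ iterations satisfies
\begin{equation}
\limsup_{k\to\infty}\,(J^*-J_k)\le \frac{2\gamma}{(1-\gamma)^2}\,\epsilon. \label{eq:old}
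\end{equation}
Exact convergence is known when each task uses only its own experience~\citep{strupl22,brun}.

This leaves the cost of sharing unresolved. At $\gamma=0.99$, Eq.~\ref{eq:old} says nothing unless $\epsilon$ is below about $5\times10^{-5}$. Must the tolerance shrink as the horizon grows? And does shared experience have to leave a permanent error?

We answer both questions in the negative. The idea is to compare the bias caused by sharing with the progress made by the update. The bias is large only where the policy still has much to gain. Moreover, the biases met along one episode behave like increments of one martingale, so they do not accumulate with the horizon. As a result, sharing removes only an $O(\epsilon^2)$ \emph{fraction} of the guaranteed improvement.

Our main result (Theorem~\ref{thm:main}) replaces Eq.~\ref{eq:old}, for all $\epsilon\le1/12$ and a uniform initial policy, by
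\begin{equation}
\|V^*-V_n\|_\infty\le\frac1n\left(\frac{3\log|\mathcal A|}{1-\gamma}+\frac{72\,\epsilon^2\log(n+1)}{(1-\gamma)^2}\right). \label{eq:new}
\end{equation}
It holds in every finite MDP, with no assumption on the initial state distribution or on the sparsity of rewards. It requires the ratio test to be applied to whole policies rather than to single examples, which is how the proof in~\citep{eysenbach} uses that test. Some change of this kind is unavoidable: when single examples are filtered, Eq.~\ref{eq:old} fails even at $\epsilon=0$. We also give a relabeling rule under which dissimilar tasks keep sharing experience, and we show that exact convergence breaks down at $\epsilon=1$.

\section{Preliminaries}

We use the setting of~\citep{eysenbach}, with finitely many states, actions and tasks. The initial state distribution is $p_0$, the dynamics are $p(s'\mid s,a)$, and $\gamma\in(0,1)$. The available actions may depend on the state, and we delete states that no policy can reach. The reward for task $e$ is $r_e(s,a)=(1-\gamma)p(e\mid s,a)$, where $p(\cdot\mid s,a)$ is a distribution over outcomes. An outcome is either a task or a failure label that is never commanded.

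It is convenient to read discounting as termination. After each action, the episode ends with probability $1-\gamma$. If it ends at time $T$, its outcome is drawn from $p(\cdot\mid s_T,a_T)$. We call the episode a \emph{success} for task $e$ if this outcome is $e$. The values $V^\beta(s)$ and $Q^\beta(s,a)$ and the return $J(\beta)=\E_{p_0}[V^\beta(s)]$ are then probabilities of success. Stars denote optimal values.

For a history $h=(s_0,a_0,\dots,s_t)$, let $\PP^\mu(h)$ and $\PP^\mu(h,a)$ be the probabilities that an episode of policy $\mu$ begins with $h$ and with $(h,a)$. The policy $\mu$ may depend on the history. This matters because a mixture of Markov policies is such a policy, and its future outcomes need not match those of the corresponding Markov policy~\citep{ghugare}.

\subsection{Normalized OCBC}

In each iteration, every episode draws a command $c$ from a fixed distribution with full support on the tasks, and follows $\beta(a\mid s,c)$. Every step is labeled with the outcome of its episode. This is the usual geometric relabeling, with states weighted by their discounted occupancy. Normalized OCBC fits a policy $\pi_N(a\mid s)$ to all steps, fits $\pi(a\mid s,e)$ to the steps labeled $e$, and sets
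\begin{equation}
\beta'(a\mid s,e)\propto\frac{\pi(a\mid s,e)}{\pi_N(a\mid s)}\,\beta(a\mid s,e). \label{eq:update}
\end{equation}
Algorithm~2 of~\citep{eysenbach} uses the example at time $t$ for fitting $\pi(\cdot\mid\cdot,e)$ only if
\begin{equation}
\Big|\prod_{i=t}^{T}\frac{\beta(a_i\mid s_i,e)}{\beta(a_i\mid s_i,c)}-1\Big|\le\epsilon. \label{eq:filter}
\end{equation}

As in that work, we assume that both fits are Bayes-optimal and that the reweighting is exact. At a state where no step is labeled $e$, the policy for $e$ is left unchanged. The initial policy has full support, and we write $D=\log(1/\min\beta_0)$, so that $D\le\log|\mathcal A|$ for the uniform policy. When the task $e$ is fixed we drop it from the notation, and write $\beta_k,V_k,Q_k,J_k$ for its policy and values after $k$ iterations.

\section{Relating Filtered Relabeling to Q-values}

\subsection{What does the policy ratio estimate?}

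Suppose that both fits use the episodes of one policy $\mu$. Let $\hat Q(s,a)$ be the fraction of visits to $(s,a)$ that occur in successful episodes, or zero if there are no visits. By Bayes' rule, Eq.~\ref{eq:update} becomes
\begin{equation}
\beta'(a\mid s)=\beta(a\mid s)\frac{\hat Q(s,a)}{\hat V(s)},\qquad \hat V(s)=\sum_a\beta(a\mid s)\hat Q(s,a). \label{eq:qhat}
\end{equation}
If $\mu=\beta$, then $\hat Q=Q^\beta$ and the new policy is $\beta^+=\beta Q^\beta/V^\beta$. This is reward-weighted regression, also called success conditioning~\citep{dayan,peters,russo}. The EM lower bound~\citep{dayan} shows that it raises $\log V^\beta(s)$ by at least
\begin{equation}
K(s)=\E^\beta\Big[\sum_{t=0}^T\KL\big(\beta^+(\cdot\mid s_t)\,\big\|\,\beta(\cdot\mid s_t)\big)\;\Big|\;s_0=s,\ \text{success}\Big]. \label{eq:K}
\end{equation}
We will measure the cost of sharing against this quantity.

\subsection{Filtering single examples can fail for every $\epsilon$}

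The proof of Eq.~\ref{eq:old} bounds $|\hat Q-Q^\beta|$ by integrating the likelihood ratio over \emph{all} trajectories of another task's policy. The filter controls this ratio only on the examples that it keeps. The difference matters, because the failures of other policies still count against an action.

\begin{proposition}\label{prop:false}
For every $\gamma\in(0,1)$ and $m>2/\gamma$, there is an MDP with $m$ equally likely tasks such that, for every $\epsilon\in[0,\infty]$, normalized OCBC with the filter in Eq.~\ref{eq:filter} and a uniform initial policy satisfies $J_k\to\gamma/m$ for every task, while $J^*=\gamma^2/2$. The same holds if the normalizer for each task is fitted only to the examples that pass that task's filter.
\end{proposition}

\begin{proof}
There are absorbing goals $1,\dots,m$ and an absorbing trap, each with one action. The outcome is $i$ at goal $i$ and failure everywhere else. At the initial state, action $b$ leads to a uniformly random goal. Action $a$ leads with equal probability to the trap or to a fork, where action $i$ leads to goal $i$. The optimal values of $a$ and $b$ are $\gamma^2/2$ and $\gamma/m$.

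By symmetry, all tasks always have the same policy at the initial state. After one iteration, task $i$ always takes action $i$ at the fork. Hence, in every iteration, each example labeled $i$ has ratio exactly one and is kept. Among the visits to $a$, the fraction labeled $i$ is $\gamma^2/(2m)$. Among the visits to $b$, it is $\gamma/m$. Each iteration therefore multiplies the odds of $a$ by $\gamma/2$.

Suppose that the normalizer is filtered too. All examples that start with $b$ pass. At least half of those that start with $a$ pass, namely those that avoid the fork. The odds of $a$ are then multiplied by at most $\gamma$. In both cases the probability of $a$ tends to zero.
\end{proof}

This contradicts Eq.~\ref{eq:old} for all sufficiently small $\epsilon$, including $\epsilon=0$.

\section{Removing the Error Floor}

We now apply the same ratio test to commands. A task uses all of the episodes of a command or none of them.

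\subsection{Screened normalized OCBC}

\begin{algorithm}[h]
\caption{Screened normalized OCBC (one iteration)}\label{alg}
\begin{algorithmic}
\For{each task $e$}
\State $C\gets\big\{c:\ |\PP^{\beta(\cdot\mid\cdot,e)}(h,a)-\PP^{\beta(\cdot\mid\cdot,c)}(h,a)|\le\epsilon\,\PP^{\beta(\cdot\mid\cdot,c)}(h,a)\ \text{ for all }(h,a)\big\}$
\State Fit $\pi_N(a\mid s)$ to all episodes whose command is in $C$.
\State Fit $\pi(a\mid s,e)$ to those among them whose outcome is $e$.
\State Compute $\beta'(a\mid s,e)$ from Eq.~\ref{eq:update}.
\EndFor
\State \textbf{return} $\beta'$
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg} uses no importance weights, so $\hat Q$ is in general biased. When every command passes the test, it is the unfiltered method used in the experiments of~\citep{eysenbach}. Let $K_k$ denote Eq.~\ref{eq:K} for the policy $\beta_k$.

\begin{theorem}\label{thm:main}
Run Alg.~\ref{alg} with $\epsilon\le1/12$. The following hold for every task.
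\begin{enumerate}
\item[(i)] At every iteration and every state with $V^*(s)>0$,
\[ V_{k+1}(s)\ge V_k(s)\exp\big((1-80\epsilon^2)K_k(s)\big)\ge V_k(s). \]
\item[(ii)] For every $n\ge1$,
\[ \|V^*-V_n\|_\infty\le\frac1n\left(\frac{3D}{1-\gamma}+\frac{72\,\epsilon^2\log(n+1)}{(1-\gamma)^2}\right). \]
\item[(iii)] Convergence is eventually geometric, at a rate that does not depend on $\epsilon$:
\[ \lim_{n\to\infty}\|V^*-V_n\|_\infty^{1/n}=\max\big\{Q^*(s,a)/V^*(s):\ Q^*(s,a)<V^*(s)\big\}, \]
where an empty maximum is zero.
\end{enumerate}
\end{theorem}

Appendix~\ref{app} proves this theorem and the other results of this section.

\subsection{Why does the bias not add up over the horizon?}

The proof rests on two observations. First, a nearby policy can change the probability of success only to the extent that later actions affect success. If the next state is $s'$, the relative bias is $O(\epsilon\sqrt{K(s')})$. Its square can therefore be charged to improvement later in the episode.

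Charging each step separately would use the same improvement once for every earlier step, and would lose a factor of the horizon. The second observation avoids this loss. The update depends only on how the relative bias \emph{varies across actions}. When one policy generates the entire episode, these variations are controlled by martingale increments, whose squares sum to $O(\epsilon^2K(s_0))$ (Lemma~\ref{lem:key}). Sec.~\ref{sec:examples} shows that the first observation alone is not enough.

\subsection{Can tasks that disagree still share experience?}

Screening is strict: one large disagreement, anywhere in the state space, stops two tasks from sharing. Much of our analysis needs only the following property of the pooled data.

\begin{definition}
Let $\epsilon<1$ and $\kappa=\frac{1+\epsilon}{1-\epsilon}$. A policy $\mu$ is \emph{$\epsilon$-close} to $\beta$ if there are constants $0<\rho_-\le\rho_+\le\kappa\rho_-$ such that $\rho_-\PP^\beta(h,a)\le\PP^\mu(h,a)\le\rho_+\PP^\beta(h,a)$ for all $(h,a)$.
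\end{definition}

The data in Alg.~\ref{alg} are $\epsilon$-close, with $\rho_\pm=1/(1\mp\epsilon)$. Another way to obtain such data is to cut an episode where the two tasks part ways. We call this rule \emph{spliced relabeling}. To use an episode with command $c$ for task $e$, start with $\lambda=1$ and do the following at each step $t$.
\begin{enumerate}
\item Among the action distributions $\alpha$ that satisfy $|\lambda\alpha(a)-\beta(a\mid s_t,e)|\le\epsilon\beta(a\mid s_t,e)$ for all $a$, take one closest to $\beta(\cdot\mid s_t,c)$ in total variation, breaking ties by a fixed rule.
\item With probability $\min\{1,\alpha(a_t)/\beta(a_t\mid s_t,c)\}$, keep the step and multiply $\lambda$ by $\alpha(a_t)/\beta(a_t\mid s_t,e)$.
\item Otherwise, draw $a'$ in proportion to $(\alpha-\beta(\cdot\mid s_t,c))_+$, replace the rest of the episode by an independent continuation from $(s_t,a')$ recorded under command $e$, and stop.
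\end{enumerate}
The choice $\alpha=\beta(\cdot\mid s_t,e)$ is always feasible. The chance of a cut at any step is therefore at most the total variation distance between the two action distributions there. The rule needs no knowledge of the dynamics. Its acceptance step is the maximal coupling used in speculative sampling~\citep{leviathan}. Cutting traces~\citep{munos} and joining trajectories at a common state~\citep{ghugare} are also established ideas.

\begin{proposition}\label{prop:splice}
For $\epsilon<1$, spliced relabeling produces the episodes of a policy that is $\epsilon$-close to $\beta(\cdot\mid\cdot,e)$.
\end{proposition}

\begin{theorem}\label{thm:general}
Fix a task. Suppose that in each iteration both fits use the episodes of an arbitrary policy $\mu_k$ that is $\epsilon$-close to $\beta_k$.
\begin{enumerate}
\item[(i)] If $\epsilon\le1/12$, then $J_{k+1}\ge J_k$ for all $k$. If $p_0$ also has full support, then $V_k\to V^*$.
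\item[(ii)] Suppose that, from every state, some deterministic optimal policy reaches within $N$ steps an absorbing state whose outcome distribution does not depend on the action. Take $N=\infty$ if there is no such bound. For every $\epsilon<1$ and every state $s$,
\[ \sum_{k=0}^\infty\big(V^*(s)-V_k(s)\big)\le\kappa D\sum_{0\le t<N}(\gamma\kappa^2)^t. \]
In particular, $V_k\to V^*$ if $N<\infty$ or if $\epsilon\le(1-\gamma)/4$.
\end{enumerate}
\end{theorem}

For $\gamma\ge2/3$, the range $\epsilon\le(1-\gamma)/4$ already contains every $\epsilon$ for which Eq.~\ref{eq:old} is informative.

\subsection{Relationship with success conditioning and off-policy learning}

Without sharing, the update is well understood. \v{S}trupl et al.~\citep{strupl22} proved global convergence and an asymptotically geometric rate. Russo~\citep{russo} identified each step with the solution of a trust-region problem, and Brun and Sun~\citep{brun} gave explicit iteration bounds. All three assume $\hat Q=Q^\beta$. Our contribution concerns $\epsilon>0$, where this identity fails.

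General analyses of inexact policy iteration~\citep{bertsekas} and inexact policy mirror descent~\citep{xiao} allow arbitrary errors in $\hat Q$, and so they leave an error floor. Eq.~\ref{eq:old} was derived from the first of these. Importance weights can remove the bias of relabeling~\citep{rauber}, at a cost in variance that normalized OCBC was designed to avoid. The closest results in spirit concern multi-step temporal difference methods without importance weights. They establish convergence under conditions that tighten as $\gamma\to1$~\citep{harutyunyan}, or for a prescribed update of the behavior policy~\citep{kozuno}. Our results use Monte Carlo outcomes alone, with a tolerance that does not depend on $\gamma$.

\section{Didactic Examples}\label{sec:examples}

Two small problems mark the limits of these results. \textbf{First}, we ask how far $\epsilon$ can be increased. \textbf{Second}, we ask whether it would suffice to check closeness separately after each state-action pair.

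\paragraph{A fork with an indifferent task.}
At $\epsilon=1$, screening admits a policy that keeps taking an action which the target task has abandoned.

\begin{proposition}\label{prop:one}
For every $\gamma$, there is an MDP with two tasks and $N=2$ on which Alg.~\ref{alg}, with any $\epsilon\ge1$ and a uniform initial policy, has $J^*-J_k\to\gamma^2/10$ for one of the tasks.
\end{proposition}

\begin{proof}
At the initial state, action $b$ leads to a safe state and action $a$ leads to a fork. The two actions at the fork lead to a goal and to a trap. The safe state, the goal and the trap are absorbing, with one action each. Tasks $e$ and $c$ are equally likely. Outcome $c$ has probability $1/2$ everywhere, so the policy for $c$ stays uniform. Outcome $e$ has probability $1/2$ at the goal, $2\gamma/5$ at the safe state, and zero elsewhere. For task $e$, the optimal values of $a$ and $b$ are $\gamma^2/2$ and $2\gamma^2/5$.

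Suppose that task $e$ takes $a$ with probability at most $1/2$, as it does initially. The probability of any history under $e$ is then at most twice its probability under $c$, so $c$ is admitted. At least half of the visits to $a$ come from $c$, and these succeed with probability $\gamma^2/4$. Thus $\hat Q\le3\gamma^2/8$ for $a$, while $\hat Q=2\gamma^2/5$ for $b$. By induction, every iteration multiplies the odds of $a$ by at most $15/16$.
\end{proof}

The range of $\epsilon$ in Theorem~\ref{thm:main} is therefore optimal up to a factor of $12$. Together with Theorem~\ref{thm:general}(ii), the example shows that Alg.~\ref{alg} converges to optimal values on all problems with $N<\infty$ if and only if $\epsilon<1$.

\paragraph{One state, two actions.}
The argument in~\citep{eysenbach} bounds the error at each state-action pair separately. No argument of that form can give a tolerance independent of $\gamma$.

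\begin{proposition}
Let $\epsilon\ge\sqrt{3(1-\gamma^2)}/\gamma$ and $\epsilon<1$. There is an MDP with a full-support policy $\beta$, satisfying $J^*-J(\beta)=1/2$, that is a fixed point of Eq.~\ref{eq:qhat} when each $\hat Q(s,a)$ is the value of its own continuation policy, whose likelihood ratio to $\beta$ lies in $[1-\epsilon,1+\epsilon]$.
\end{proposition}

\begin{proof}
Take one state and actions $\pm1$, with success if and only if the last action is $+1$. Let $\beta$ be uniform, and draw its infinite action sequence in advance. The sum $Z=\sum_{t\ge1}\gamma^ta_t$ satisfies $\E Z^4\le3(\E Z^2)^2$. H\"older's inequality gives $\E|Z|\ge\sqrt{\E Z^2/3}\ge1/\epsilon$. After the first action $a_0$, use the continuation with density $1-a_0\operatorname{sign}(Z)/\E|Z|$ relative to $\beta$. Under it, $Z$ has mean $-a_0$. The success probability is the mean of $\frac12+\frac{1-\gamma}2(a_0+Z)$, which is $1/2$ for both values of $a_0$.
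\end{proof}

\section{Conclusion}

Normalized OCBC can share unweighted experience between nearby policies and still reach optimal values. The likelihood ratio must be controlled on the whole distribution of episodes, and discarding individual examples does not achieve this. Once it is controlled, a constant tolerance suffices at any horizon.

Our analysis has limitations. Like the guarantee that it replaces, it assumes exact fits, so it does not measure how much sharing helps with finite data. Screening is conservative and requires knowing which transitions are possible. Spliced relabeling avoids both drawbacks, but our guarantee for it is weaker. Finally, we have not optimized constants, and for general discounted problems we only know that the largest safe tolerance lies between $1/12$ and $1$.

\appendix
\section{Analysis}\label{app}

\subsection{An Expression for the Bias}

Fix a task and an iteration. Let $\beta$ be the current policy, with values $V$ and $Q$. Let $\mu$ be $\epsilon$-close to $\beta$, and let $\beta'$ be given by Eq.~\ref{eq:qhat}. Put
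\[ \Delta=\rho_+-\rho_-,\qquad \delta=\Delta/\rho_-\le 2\epsilon/(1-\epsilon). \]
For $\epsilon\le1/12$ we have $\kappa\le13/11$ and $\delta\le\frac{24}{11}\epsilon\le\frac2{11}$.

Call a state \emph{live} if $V^*(s)>0$. We assume inductively that $\beta(a\mid s)>0$ whenever $Q^*(s,a)>0$. A feasible path to a live state or to a success uses only such pairs. Hence $\beta$ visits every live state with positive probability, and $Q(s,a)>0$ exactly when $Q^*(s,a)>0$. The assumption holds for $\beta_0$, and Eq.~\ref{eq:bias} below shows that it passes to $\beta'$. If $Q(s,a)=0$, then $\hat Q(s,a)=0$.

We consider only histories with positive probability under $\beta$, and write $s$ for the last state of $h$. Let $\rho=\PP^\mu/\PP^\beta$. The dynamics cancel in this ratio, so
\begin{equation}
\rho(h,a,s')=\rho(h,a),\qquad \sum_a\beta(a\mid s)\rho(h,a)=\rho(h). \label{eq:mart}
\end{equation}
All of these ratios lie in $[\rho_-,\rho_+]$. Along an episode, write $\rho_t=\rho(h_t,a_t)$. Then $\rho_T$ is the likelihood ratio of the complete episode, including its outcome.

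\paragraph{Two auxiliary processes.}
Let $\PP^+$ be the law of $\beta$ conditioned on success. By Bayes' rule it is a Markov process on live states. It draws actions from $\beta^+$, ends after $(s,a)$ with probability $r(s,a)/Q(s,a)$, and moves to $s'$ with probability
\[ p^+(s'\mid s,a)=\gamma\,p(s'\mid s,a)V(s')/Q(s,a). \]
Let $\widetilde\PP$ use these same transitions but draw actions from $\beta$, ending at once if $Q(s,a)=0$. Both are finite chains that can end from every state, so $T$ has finite mean under both.

By the chain rule, $K(s)$ is the divergence $\KL(\PP^+\|\widetilde\PP)$ between the two processes started at $s$. Let $\phi(s)\le1$ be their total variation distance, and set $\phi=0$ on states that are not live. Pinsker's inequality gives $\phi(s)^2\le K(s)/2$.

For $s$ live and $Q(s,a)>0$, define
\[ X(h)=\E^+[\rho_T\mid h]-\rho(h),\qquad Y(h,a)=\E^+[\rho_T\mid h,a]-\rho(h,a). \]
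These satisfy
\begin{equation}
|X(h)|\le\Delta\phi(s),\qquad \E_{a\sim\beta^+}|Y(h,a)|\le2\Delta\phi(s),\qquad Y(h,a)=\sum_{s'}p^+(s'\mid s,a)X(h,a,s'). \label{eq:XY}
\end{equation}
Indeed, by Eq.~\ref{eq:mart} the ratio is a bounded martingale under $\widetilde\PP$. So, given $h$, the variables $\rho_T-\rho(h)$ and $\operatorname{sign}(Y(h,a))(\rho_T-\rho(h,a))$ have mean zero under $\widetilde\PP$. (The second is zero if $Q(s,a)=0$.) Their ranges have length at most $\Delta$ and $2\Delta$, which gives the two inequalities. The identity follows by conditioning on the next transition.

\paragraph{Averaging over histories.}
Let $\nu_s$ be the distribution on histories ending in $s$ that is proportional to $\PP^\beta(h)$. Put $w(s,a)=\E_{\nu_s}[\rho(h,a)]$ and $y(s,a)=\E_{\nu_s}[Y(h,a)]$. Let $d$ be the expected number of visits to $(s,a)$ under $\beta$. Under $\mu$, the expected number of visits is $dw$, and the expected number in successful episodes is $dQ(w+y)$. Therefore
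\begin{equation}
\hat Q=Q\,(1+y/w),\qquad w\in[\rho_-,\rho_+],\qquad w+y\in[\rho_-,\rho_+]. \label{eq:bias}
\end{equation}
Combining this with Eq.~\ref{eq:XY} gives
\begin{equation}
|\hat Q(s,a)-Q(s,a)|\le\delta\gamma\sum_{s'}p(s'\mid s,a)V(s')\phi(s'),\qquad |\hat V(s)-V(s)|\le2\delta\phi(s)V(s). \label{eq:small}
\end{equation}

\subsection{The Bias Does Not Accumulate}

Below, $\Var$ and $\sd$ denote the variance and standard deviation over $a\sim\beta^+(\cdot\mid s)$. Define
\[ \eta(h)=\frac{\sd Y(h,\cdot)}{\rho_-}+\frac{2\Delta\phi(s)\,\sd\rho(h,\cdot)}{\rho_-^2}. \]

\begin{lemma}\label{lem:key}
Let $\epsilon\le1/12$. For every history $h$ ending in a live state $s$,
\[ \E^+\Big[\sum_t\eta(h_t)^2\;\Big|\;h\Big]\le81\epsilon^2K(s), \]
where the sum runs from $h$ to the end of the episode.
\end{lemma}

\begin{proof}
We first bound the largest value of $\phi$ along the episode. We then bound the drift and the variation of the likelihood ratio, and finally the variation of $Y$. Step~2 is a variance-sensitive transportation inequality of the kind used in~\citep{talebi}. Step~3 adapts the classical Carleson embedding argument for martingales; see~\citep{garsia}.

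Condition on $h$ throughout and restart the clock there, so that $h_0=h$ and $\rho_{-1}=\rho(h)$. Write $K=K(s)$. For $p\ge0$ and $q>0$, let $\psi=p\log(p/q)-p+q$. We will use
\begin{equation}
(p-q)^2\le2\max(p,q)\,\psi,\qquad |p-q|\le\sqrt{2p\psi}+\psi. \label{eq:psi}
\end{equation}
The first inequality is Taylor's theorem in $p$, and it implies the second when $q\le p$. If $q=pe^u$ with $u>0$, then $\psi\ge pu^2/2$ and $q-p=pu+\psi$, which again gives the second. If $p=0$, then $\psi=q$.

\paragraph{Step 1.}
Let $M_t=\max_{i\le t}\phi(s_i)$. We show that $\E^+M_T^2\le8K$.

Let $p(\tau)$ and $q(\tau)$ be the probabilities of a complete continuation $\tau$ under $\PP^+$ and $\widetilde\PP$. On the support of $q$, which contains that of $p$, define the finite measure $\Lambda=\max(p,q)$ and the function $F=|p-q|/\Lambda$. For a history $h_t$ with $p(h_t)>0$, summing over its completions gives
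\[ 1-\phi(s_t)=\sum_\tau\min\Big(\frac{p(\tau)}{p(h_t)},\frac{q(\tau)}{q(h_t)}\Big)\ge\frac{\sum_\tau\min(p(\tau),q(\tau))}{\sum_\tau\Lambda(\tau)}=1-\E_\Lambda[F\mid h_t]. \]
Doob's $L^2$ inequality states that $\int\sup_t\E_\Lambda[F\mid h_t]^2\,d\Lambda\le4\int F^2d\Lambda$. Since $p\le\Lambda$, Eq.~\ref{eq:psi} yields
\[ \E^+M_T^2\le4\sum_\tau\frac{(p(\tau)-q(\tau))^2}{\Lambda(\tau)}\le8K. \]

\paragraph{Step 2.}
Define
\[ b_t=\E^+[\rho_t\mid h_t]-\rho_{t-1},\qquad \sigma_t=\sd\rho(h_t,\cdot),\qquad I_t=\KL\big(\beta^+(\cdot\mid s_t)\,\|\,\beta(\cdot\mid s_t)\big). \]
By Eq.~\ref{eq:mart}, $b_t=\sum_a(\beta^+-\beta)(a\mid s_t)\,x_a$, where $x_a=\rho(h_t,a)-\E^+[\rho_t\mid h_t]$ and $|x_a|\le\Delta$. Eq.~\ref{eq:psi} and the Cauchy--Schwarz inequality give $|b_t|\le\sigma_t\sqrt{2I_t}+\Delta I_t$. Put
\[ B=\E^+\sum_tM_t|b_t|,\qquad W=\E^+\sum_tM_t^2\sigma_t^2. \]
Since $\E^+\sum_tI_t=K$ and $M_t\le1$, a second use of Cauchy--Schwarz gives
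\begin{equation}
B\le\sqrt{2KW}+\Delta K. \label{eq:B}
\end{equation}

\paragraph{Step 3.}
On $[\rho_-,\rho_+]$, the function $\Gamma(x)=(\rho_+-x)(x-\rho_-)$ is $\Delta$-Lipschitz and takes values in $[0,\Delta^2/4]$. Because $\E^+[\Gamma(\rho_t)\mid h_t]=\Gamma(\rho_{t-1}+b_t)-\sigma_t^2$, we have
\[ \sigma_t^2\le\Gamma(\rho_{t-1})-\E^+[\Gamma(\rho_t)\mid h_t]+\Delta|b_t|. \]
Multiply by $M_t^2$, which is determined by $h_t$, then sum over $t$ and take expectations. With $M_{-1}=0$, summation by parts gives
\[ \sum_{t=0}^TM_t^2\big(\Gamma(\rho_{t-1})-\Gamma(\rho_t)\big)\le\sum_{t=0}^T(M_t^2-M_{t-1}^2)\Gamma(\rho_{t-1})\le\frac{\Delta^2}4M_T^2. \]
By Step~1, $W\le2\Delta^2K+\Delta B$. If $\Delta K=0$, then $B=W=0$. Otherwise, Eq.~\ref{eq:B} shows that $x=B/(\Delta K)$ satisfies $x\le1+\sqrt{4+2x}$, so $x\le2+\sqrt7<5$. In both cases,
\[ B\le5\Delta K,\qquad W\le7\Delta^2K. \]

\paragraph{Step 4.}
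Write $X_t=X(h_t)$ and $Y_t=Y(h_t,a_t)$. The identity in Eq.~\ref{eq:XY} and Jensen's inequality give $\E^+\sum_tY_t^2\le\E^+\sum_tX_t^2$. Also, $\E^+[Y_t\mid h_t]=X_t-b_t$. Hence
\begin{align*}
\E^+\sum_t\Var Y(h_t,\cdot)&=\E^+\sum_t\big(Y_t^2-(X_t-b_t)^2\big)\\
&\le\E^+\sum_t\big(X_t^2-(X_t-b_t)^2\big)\le2\,\E^+\sum_t|X_t||b_t|\le2\Delta B\le10\Delta^2K.
\end{align*}
By Minkowski's inequality and the bound on $W$,
\[ \Big(\E^+\sum_t\eta(h_t)^2\Big)^{1/2}\le\delta\big(\sqrt{10}+2\sqrt7\,\delta\big)\sqrt K\le\frac{24}{11}\epsilon\cdot\frac{33}{8}\sqrt K=9\epsilon\sqrt K. \qedhere \]
\end{proof}

\subsection{Proof that Sharing Preserves Policy Improvement}

We prove Theorem~\ref{thm:main}(i) and the first claim of Theorem~\ref{thm:general}(i). Assume $\epsilon\le1/12$.

\paragraph{Step 1.}
Let $\mathrm{err}(s)=\KL(\beta^+(\cdot\mid s)\,\|\,\beta'(\cdot\mid s))$. A change of measure and Jensen's inequality give the EM bound
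\begin{equation}
\log\frac{V^{\beta'}(s)}{V(s)}\ge\E^+\Big[\sum_t\log\frac{\beta'(a_t\mid s_t)}{\beta(a_t\mid s_t)}\;\Big|\;s_0=s\Big]=K(s)-\E^+\Big[\sum_t\mathrm{err}(s_t)\;\Big|\;s_0=s\Big]. \label{eq:em}
\end{equation}

\paragraph{Step 2.}
Suppose that $\mu=\sum_c\omega_c\mu_c$ is a mixture of policies that are each $\epsilon$-close to $\beta$ with the same $\rho_\pm$. Let $\eta_c$ be the function $\eta$ for $\mu_c$. We claim that, at every live state,
\begin{equation}
\mathrm{err}(s)\le\frac{\kappa^2}2\sum_c\omega_c\,\E_{\nu_s}[\eta_c(h)^2]. \label{eq:err}
\end{equation}
Let $z=1+y/w\ge1/\kappa$, and let bars denote means over $a\sim\beta^+$. By Eq.~\ref{eq:bias}, $\beta'=\beta^+z/\bar z$. Taylor's theorem gives
\[ \mathrm{err}(s)=\log\bar z-\overline{\log z}\le\frac{\kappa^2}2\Var z. \]
Next,
\[ \frac yw-\frac{\bar y}{\bar w}=\frac{y-\bar y}{w}-\frac{\bar y\,(w-\bar w)}{w\bar w}, \]
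and $|\bar y|\le2\Delta\phi(s)$ by Eq.~\ref{eq:XY}. Thus $\sd z\le\sd(y)/\rho_-+2\Delta\phi(s)\sd(w)/\rho_-^2$. The functions $y$ and $w$ are the averages of $Y_c(h,\cdot)$ and $\rho_c(h,\cdot)$ over $c\sim\omega$ and $h\sim\nu_s$. Standard deviation is convex, so $\sd z\le\sum_c\omega_c\E_{\nu_s}[\eta_c(h)]$. Squaring and applying Jensen's inequality proves Eq.~\ref{eq:err}.

\paragraph{Step 3 (screening).}
In Alg.~\ref{alg}, the $\mu_c$ are the admitted Markov policies. For a Markov policy, $\rho_c(h,a)$ and $Y_c(h,a)$ both equal $\rho_c(h)$ times a function of $(s,a)$. So $\eta_c(h')\le\kappa\,\eta_c(h)$ for any two histories that end in the same state. Eq.~\ref{eq:err} then gives
\[ \mathrm{err}(s)\le\frac{\kappa^4}2\sum_c\omega_c\,\eta_c(h)^2\qquad\text{for \emph{every} history $h$ ending in $s$.} \]
Fix a live state $s$ and one history that ends there. Apply this bound along the continuation, and apply Lemma~\ref{lem:key} to each $\mu_c$:
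\[ \E^+\Big[\sum_t\mathrm{err}(s_t)\;\Big|\;s_0=s\Big]\le\frac{81}2\Big(\frac{13}{11}\Big)^4\epsilon^2K(s)\le80\epsilon^2K(s). \]
With Eq.~\ref{eq:em} and $1-80\epsilon^2\ge4/9$, this proves Theorem~\ref{thm:main}(i).

\paragraph{Step 4 (general data).}
Use Eq.~\ref{eq:err} with the single component $\mu$. Start the episode from $p_0$ and condition it on success. (If $J(\beta)=0$, then $V^*=0$ and there is nothing to prove.) Since $\PP^+(h)=\PP^\beta(h)V(s)/J(\beta)$, the histories that end in $s$ are again weighted in proportion to $\nu_s$. Therefore
\[ \E^+\sum_t\mathrm{err}(s_t)\le\frac{\kappa^2}2\,\E^+\sum_t\eta(h_t)^2\le80\epsilon^2\,\E^+[K(s_0)]. \]
We have $J(\beta')/J(\beta)=\E^+[V^{\beta'}(s_0)/V(s_0)]$. Jensen's inequality and Eq.~\ref{eq:em} now give
\begin{equation}
\log\frac{J(\beta')}{J(\beta)}\ge\frac49\,\E^+[K(s_0)]\ge\frac89\sum_sp_0(s)V(s)\phi(s)^2\ge0. \label{eq:J}
\end{equation}
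This proves the first claim of Theorem~\ref{thm:general}(i). \qed

\subsection{Proof of Convergence for $\epsilon\le1/12$}

We track the log-probability of an optimal action, as in the standard analysis of multiplicative weights in MDPs~\citep{evendar,agarwal}. Fix a deterministic optimal policy $a^*(s)$, with transition matrix $P^*$. Define
\[ g_k=V^*\log(V^*/V_k),\qquad f_k=V^*\phi_k, \]
with both equal to zero on states that are not live. Note that $g_k\ge V^*-V_k\ge0$.

\paragraph{Step 1.}
At a live state, the numbers $r(s,a^*)/V^*(s)$ and $\gamma P^*(s,s')V^*(s')/V^*(s)$ sum to one. By concavity of the logarithm, every $U\ge0$ that is positive on live states satisfies
\begin{equation}
V^*(s)\log\frac{r(s,a^*)+\gamma(P^*U)(s)}{V^*(s)}\ge\gamma\,P^*\Big[V^*\log\frac U{V^*}\Big](s). \label{eq:jensen}
\end{equation}
By Eq.~\ref{eq:small}, $\hat Q_k(s,a^*)\ge r(s,a^*)+\gamma(P^*U)(s)$ for $U=V_k(1-\delta\phi_k)$, and $\hat V_k\le V_k(1+2\delta\phi_k)$. Our bounds on $\delta$ give $-\log(1-\delta\phi_k)\le3\epsilon\phi_k$ and $\log(1+2\delta\phi_k)\le5\epsilon\phi_k$. Hence, at every live state,
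\[ V^*(s)\log\frac{\beta_{k+1}(a^*\mid s)}{\beta_k(a^*\mid s)}\ge\big[g_k-5\epsilon f_k-\gamma P^*(g_k+3\epsilon f_k)\big](s). \]
Summed over $k<n$, the left side is at most $D$. Writing $S_n=\|\sum_{k<n}g_k\|_\infty$, we obtain
\begin{equation}
(1-\gamma)S_n\le D+8\epsilon\,\Big\|\sum_{k<n}f_k\Big\|_\infty. \label{eq:regret}
\end{equation}
This step holds for any $\epsilon$-close data.

\paragraph{Step 2 (Theorem~\ref{thm:main}(ii)).}
Let $G=D/(1-\gamma)$. We may assume $G>0$, since otherwise there is only one policy. From $V_0(s)\ge e^{-D}Q_0(s,a^*)$ and Eq.~\ref{eq:jensen} we get $g_0\le D+\gamma P^*g_0$, so $g_0\le G$. Theorem~\ref{thm:main}(i) and Pinsker's inequality give
\[ f_k^2\le\tfrac12V^*K_k\le\tfrac98(g_k-g_{k+1}). \]
By Cauchy--Schwarz, at every state,
\[ \Big(\sum_{k<n}f_k\Big)^2\le\frac98\,\sum_{k<n}\Big(g_k+\frac Gn\Big)\;\sum_{k<n}\frac{g_k-g_{k+1}}{g_k+G/n}\le\frac98(S_n+G)\log(n+1). \]
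Here the last sum is at most $\log\frac{g_0+G/n}{g_n+G/n}\le\log(n+1)$. Substituting into Eq.~\ref{eq:regret} and using the AM--GM inequality,
\[ S_n\le G+\frac{\epsilon\sqrt{72(S_n+G)\log(n+1)}}{1-\gamma}\le G+\frac{S_n+G}2+\frac{36\,\epsilon^2\log(n+1)}{(1-\gamma)^2}. \]
Thus $S_n\le3G+72\epsilon^2\log(n+1)/(1-\gamma)^2$. Since $g_k$ is nonincreasing, $V^*-V_n\le g_n\le S_n/n$.

\paragraph{Step 3 (Theorem~\ref{thm:main}(iii)).}
Step~2 shows that $V_k\to V^*$ and $\phi_k\to0$. By Eq.~\ref{eq:small}, $\hat Q_k/\hat V_k\to Q^*/V^*$ at live states, so $\beta_n(a\mid s)^{1/n}\to Q^*(s,a)/V^*(s)$. Let $u_n(s)=\sum_a\beta_n(a\mid s)(V^*(s)-Q^*(s,a))$. The Bellman equations give $V^*-V_n=u_n+\gamma P^{\beta_n}(V^*-V_n)$, and so
\[ \|u_n\|_\infty\le\|V^*-V_n\|_\infty\le\|u_n\|_\infty/(1-\gamma). \]
Taking $n$-th roots gives the claim.

\paragraph{Step 4 (Theorem~\ref{thm:general}(i)).}
Let $p_0$ have full support, and fix a live state $s$. Summing Eq.~\ref{eq:J} over iterations shows that $V_k(s)\phi_k(s)^2\to0$. Since $f_k\le1$, Eq.~\ref{eq:regret} gives $S_n\le Cn$ for a constant $C$.

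Fix $L>0$. At most $Cn/L$ of the indices $k<n$ have $g_k(s)>L$. Along the indices with $g_k(s)\le L$, the value $V_k(s)$ is bounded away from zero, so $\phi_k(s)\to0$. Hence $\limsup_n\frac1n\sum_{k<n}f_k(s)\le C/L$. As $L$ is arbitrary, Eq.~\ref{eq:regret} gives $S_n=o(n)$.

The averages of $J^*-J_k$ therefore tend to zero. Since $J_k$ is nondecreasing, $J_k\to J^*$. Full support of $p_0$ then gives $V_k\to V^*$. \qed

\subsection{Proof of Theorem~\ref{thm:general}(ii)}

\paragraph{Step 1.}
We compare $\hat Q$ and $Q$ through their distances from $Q^*$. For any policy, telescoping the Bellman optimality equation gives
\[ Q^*(s_t,a_t)-\PP(\text{success}\mid h_t,a_t)=\E\Big[\sum_{i=t+1}^T\big(V^*(s_i)-Q^*(s_i,a_i)\big)\;\Big|\;h_t,a_t\Big]. \]
Fix $(s,a)$ with $Q^*(s,a)>0$. Then $\hat Q$ and $Q^*-\hat Q$ are averages, over the visits of $\mu$ to $(s,a)$, of two nonnegative functions of the continuation. Under $\beta$, the same functions have averages $Q$ and $Q^*-Q$. Passing from $\beta$ to $\mu$ multiplies each average by a factor in $[\rho_-/w,\rho_+/w]$. Hence $Q^*/\hat Q-1$ and $Q^*/Q-1$ are within a factor $\kappa$ of each other. Bernoulli's inequality, $1+\kappa x\le(1+x)^\kappa$, gives
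\[ (Q/Q^*)^\kappa\le\hat Q/Q^*\le(Q/Q^*)^{1/\kappa}. \]
Using $Q^*\le V^*$ and then concavity,
\[ \hat V/V^*\le\sum_a\beta(a\mid s)\,(Q/V^*)^{1/\kappa}\le(V/V^*)^{1/\kappa}. \]

\paragraph{Step 2.}
Take $a^*$ to be the optimal policy in the statement. Step~1 and Eq.~\ref{eq:jensen}, with $U=V_k$, give at every live state
\[ V^*(s)\log\frac{\beta_{k+1}(a^*\mid s)}{\beta_k(a^*\mid s)}\ge\big[g_k/\kappa-\kappa\gamma P^*g_k\big](s). \]
So $L=\sum_{k<n}g_k$ satisfies $L\le\kappa D+\gamma\kappa^2P^*L$ at all states. If $N<\infty$, then $(P^*)^NL=0$, and iterating this inequality $N$ times gives the bound. If $N=\infty$, the bound is trivial unless $\gamma\kappa^2<1$, in which case we iterate indefinitely. Finally, $\gamma\kappa^2<1$ is equivalent to $\epsilon<(1-\gamma)/(1+\sqrt\gamma)^2$, which holds when $\epsilon\le(1-\gamma)/4$. \qed

\subsection{Proof of Proposition~\ref{prop:splice}}

Fix the command $c$. The decision to cut at a step does not depend on the next transition, so the output follows the true dynamics and is an episode of some policy $\mu_c$. It never contains an action that has probability zero under $\beta=\beta(\cdot\mid\cdot,e)$.

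Fix $(h_t,a_t)$ with positive probability under $\beta$. Let $\alpha_j$ be the distribution chosen at step $j$, and let $\lambda_j\in[1-\epsilon,1+\epsilon]$ be the value of $\lambda$ after that step, both computed as if every step were kept. Let $\theta_j=\min\{1,\beta(a_j\mid s_j,c)/\alpha_j(a_j)\}$. Given no earlier cut, the action $a_j$ is output without a cut with probability $\theta_j\alpha_j(a_j)$, and with a cut with probability $(1-\theta_j)\alpha_j(a_j)$. After a cut, actions follow $\beta$. Therefore
\[ \frac{\PP^{\mu_c}(h_t,a_t)}{\PP^\beta(h_t,a_t)}=\sum_{j=0}^t\theta_0\cdots\theta_{j-1}(1-\theta_j)\,\lambda_j+\theta_0\cdots\theta_t\,\lambda_t. \]
This is a convex combination of the $\lambda_j$, so it lies in $[1-\epsilon,1+\epsilon]$. Averaging over $c$ preserves these bounds. \qed

\end{document}
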